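\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Random-Order Interval Selection with Competitive Ratio Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online unweighted interval selection with revoking, an algorithm maintains a set of disjoint intervals, and an interval that it rejects or revokes is lost for good. Borodin and Karavasilis \cite{BK24} proved that a greedy algorithm is $2.5$-competitive under uniformly random arrivals. They left open whether its true ratio is $2$, and whether any algorithm does better than $2$. We answer both questions affirmatively. Our main result is a strictly $1.9$-competitive algorithm for the random-order model that uses two random bits. It allows arbitrary lengths and repeated intervals, and it does not know the size of the input.

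By extracting the two bits from the arrival order, we obtain a deterministic algorithm that is $1.9$-competitive up to an additive constant, and another that is $1.999$-competitive with no additive constant. We also raise the lower bound for this model from $\frac{12}{11}$ to $\frac43$, and extend it to randomized algorithms.
\end{abstract}

\section{Introduction}
Interval selection asks for a largest set of pairwise disjoint intervals among those given. In the online problem, an interval can be accepted only at the moment it arrives. If acceptances are final, even randomized algorithms have competitive ratio $\Omega(n)$ on $n$ intervals \cite{BHS13}. We therefore allow \emph{revoking}: an accepted interval may be dropped later, but never recovered. We work in the \emph{random-order model}, where an adversary picks the intervals and their order is uniformly random.

The natural algorithm in this setting accepts an interval if it conflicts with nothing, or if it lies inside an accepted interval, which it then replaces. Borodin and Karavasilis \cite{BK24} placed the ratio of this greedy algorithm between $2$ and $2.5$. Their lower bound consists of two disjoint intervals and many copies of a third that partially overlaps both. To get below $2$, an algorithm must sometimes trade an interval for one that only partially overlaps it. Such trades can discard optimal intervals and can obstruct neighbouring parts of the line. We confine them to disjoint windows, and use the random order to gain additional intervals on the boundaries between windows.

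\medskip
\textbf{Related Work.} When intervals arrive by starting time, revoking allows an optimal solution \cite{FN95}. Under adversarial order, the best deterministic ratio is twice the number of distinct lengths \cite{BK23}. For the same model, Adler and Azar \cite{AA03} gave a randomized algorithm with constant ratio, and Emek et al.\ \cite{EHR16} achieved ratio $6$.

For random order and general instances, the best bounds we know of in the literature are those of \cite{BK24}: an upper bound of $2.5$ and a deterministic lower bound of $\frac{12}{11}$. Borodin, Karavasilis and Zhang \cite{BKZ25} obtain ratio $2.414$ in a real-time variant of the model, by derandomizing a one-bit algorithm of Fung et al.\ \cite{FPZ14}. Li et al.\ \cite{LLP26} analyze one-directional revoking on simple chains, and Garg et al.\ \cite{GKK24} study random order without revoking.

In the streaming model, the stored intervals need not be disjoint. Alexandru et al.\ \cite{ADHKN26} study unit intervals in random-order streams. Our windows are those of the streaming $2$-approximation of Cabello and P\'erez-Lantero \cite{CP17}. Their algorithm stores the leftmost and the rightmost interval of each window, whereas an online algorithm can hold only one of the two.

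\medskip
\textbf{Our Results.} All results concern unweighted intervals with revoking and uniformly random arrivals. The algorithms work for arbitrary lengths and do not know $n$.
\begin{itemize}
\item With two random bits, one can guarantee $\E[ALG]\ge \frac{10}{19}OPT$ (Theorem \ref{thm:main}).
\item One deterministic algorithm guarantees $\E[ALG]\ge\frac{10}{19}(OPT-6)$ (Theorem \ref{thm:additive}). Another guarantees $\E[ALG]\ge OPT/1.999$ (Theorem \ref{thm:strict}), so $2$ can be beaten under the strict deterministic definition used in \cite{BK24}.
\item The ratio of the greedy algorithm is exactly $2$ (Theorem \ref{thm:greedy}).
\item No algorithm has ratio below $\frac43$, even if it is randomized, knows $n$, and all intervals have the same length (Theorem \ref{thm:lower}).
\end{itemize}

\textit{Organization of the paper.} Section 2 fixes notation and describes the windows. Section 3.1 settles the greedy algorithm. Sections 3.2--3.4 define and analyze the two-bit algorithm, and Section 4 removes its randomness. Section 5 lists open problems. Appendix A handles one small case of the main induction, and Appendix B proves the lower bound.

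\section{Preliminaries}
An instance is a finite nonempty multiset of intervals $I=[s(I),f(I))$. Two intervals \emph{conflict} if they intersect, and $I$ \emph{crosses} a point $x$ if $s(I)<x<f(I)$. We write $ALG$ for the number of intervals held at the end and $m=OPT$ for the optimum. An algorithm is \emph{strictly $c$-competitive} if $OPT\le c\,\E[ALG]$ on every instance. The expectation is over the order and any random bits.

We fix one optimal solution, independently of the order, and call its elements \emph{optimal}. Other copies of these intervals are not called optimal. By shrinking the solution's intervals if necessary, we assume that no interval of the instance is a proper subset of an optimal one.

\medskip
\textbf{Windows.} Following \cite{CP17}, we maintain a partition of the line into half-open \emph{windows}, separated by points called \emph{walls}. Each window $W$ has a set of \emph{members}. These are intervals contained in $W$ whose common intersection $[a,b)$, the \emph{core}, is nonempty. Let $L(W)$ be the most recent member that ends at $b$, and $R(W)$ the most recent member that starts at $a$.

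The first arrival creates the root window $\mathbb R$ and becomes its member. A later arrival that crosses a wall does not affect the partition. An arrival $I$ contained in a window $W=[u,v)$ is treated as follows.
\begin{itemize}
\item If $I$ meets the core, it becomes a member.
\item If $s(I)\ge b$, it causes a \emph{right split}, which builds a wall at $b$. The window is replaced by the \emph{anchored} child $[u,b)$ and the \emph{fresh} child $[b,v)$. The only member of the anchored child is $L(W)$, called its \emph{anchor}. The only member of the fresh child is $I$.
\item If $f(I)\le a$, it causes a \emph{left split}, which builds a wall at $a$. The anchored child is $[a,v)$, with anchor $R(W)$. The fresh child is $[u,a)$, with member $I$.
\end{itemize}
The windows that ever exist form a binary tree. We regard the root as fresh. An anchor always touches the wall that created its window. An anchored window is \emph{bare} as long as the anchor is its only member.

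\section{Main Analysis for the Random-Order Model}

\subsection{The greedy algorithm}
Recall that the greedy algorithm accepts $I$ if it has no conflict, replaces a held interval $M$ by $I$ if $I\subsetneq M$, and otherwise rejects $I$. A held interval and its successive replacements form a \emph{trace}. These are the predecessor traces of \cite{BK24}, but we follow them forward in time.

\begin{lemma}\label{lem:trace}
Condition on any prefix of the input, and let $M$ be the current interval of a trace. Call a later optimal interval a \emph{hit} if, on arrival, it meets the then current interval of the trace. The expected number of hits is at most $2$.
\end{lemma}
\begin{proof}
Suppose $r$ proper subsets of $M$ have yet to arrive, and $i$ of them are optimal. At most two other optimal intervals meet $M$, which settles the case $i=0$. We use induction on $r$.

Let $i\ge2$. Each of the two other optimal intervals precedes all $r$ subsets with probability at most $\frac1{r+1}$. If the first subset to arrive is optimal, it is the last hit. Otherwise the induction hypothesis applies to it. The expectation is thus at most
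\[
\frac2{r+1}+\frac ir+2\Big(1-\frac ir\Big)<2 .
\]

Let $i=1$. We may assume that there are three possible hits $o^-,o,o^+$, from left to right, with $o\subsetneq M$. Give the remaining intervals independent uniform arrival times. The trace does not depend on the times of $o^-$ and $o^+$. Let $T$ be the first time at which the trace, run without $o$, is disjoint from $o^-$ or from $o^+$, with $T=\infty$ if this never happens. Let $t_o$ be the time of $o$.

From time $\min(T,t_o)$ on, the real trace avoids at least one of $o^-,o^+$. If $t_o<T$, it moves to $o$ and avoids both. Let $t$ be another independent uniform time. The expected number of the three intervals that are not hits is at least
\[
\Pr[t>\min(T,t_o)]+\Pr[t_o<\min(T,t)] .
\]
This equals $1$, by the symmetry between $t$ and $t_o$.
\end{proof}

\begin{theorem}\label{thm:greedy}
The strict competitive ratio of the greedy algorithm in the random-order model is exactly $2$.
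\end{theorem}
\begin{proof}
Charge each optimal interval to a trace that it starts or hits. A trace started by an optimal interval has charge $1$. Any other trace has expected charge at most $2$, given the history up to its start. Sum over the steps at which a trace may start. Since there are $ALG$ traces, $m\le2\E[ALG]$. The instance of \cite{BK24} described in the introduction has $m=2$ and $\E[ALG]=1+\frac2n$.
\end{proof}

\subsection{An algorithm with two random bits}
Let $\xi_1,\xi_2$ be independent fair bits. Each window \emph{points} left or right and has a label in $\{\xi_1,\xi_2,\xi_1\oplus\xi_2\}$. An anchored child keeps its parent's label and points in the direction opposite to its parent's. A fresh window takes the first label not used by its neighbours, and points left exactly when that label has value $0$.

Neither the partition nor the labels depend on the values of the bits, and adjacent windows have different labels. So for every fixed order, \emph{the directions of two adjacent windows are independent and uniform}.

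The algorithm holds at most one \emph{main interval} per window:
\begin{itemize}
\item A window $W$ that is not bare holds $L(W)$ if it points left, and $R(W)$ if it points right.
\item A bare window holds its anchor if it points to the wall that created it. Otherwise it holds nothing, and we call it \emph{empty}.
\end{itemize}

These rules never ask for a lost interval. By symmetry it suffices to check a right split of a window $W$. The anchored child points to the new wall exactly when $W$ pointed left, and then $W$ held $L(W)$. This is also true if $W$ was bare, because a bare window created by its right wall cannot undergo a right split. If the anchored child points left, it is empty until it gets a new member, and that member becomes its $L$. Apart from splits, $L$ and $R$ change only by becoming the interval that has just arrived.

The algorithm also holds \emph{spare} intervals, which cross walls. A window that is not bare is \emph{open} to the end it points away from. An empty window is open to the end it points to. A bare window holding its anchor is open to neither end. An interval is \emph{admissible} if it crosses exactly one wall, both windows at that wall are open to it, and the interval conflicts with no main interval.

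\begin{algorithm}
\caption{}\label{alg:main}
\begin{algorithmic}
\State When $I$ arrives:
\State Update the windows and their main intervals
\State Revoke every spare that is no longer admissible
\If{$I$ is admissible and no spare crosses the same wall}
  \State Accept $I$ as a spare
\EndIf
\end{algorithmic}
\end{algorithm}

A window is open to at most one wall, so spares at different walls are disjoint. Hence the solution is feasible after every arrival.

\subsection{Case of a fixed order}
In this subsection the order is fixed, and expectations are over the two bits only.

The \emph{pool} $P(W)$ of a window $W$ consists of the intervals contained in $W$ that come no earlier than the arrival creating $W$. Let $O(W)$ be the set of optimal intervals in the pool, and let $k(W)=|O(W)|$.

Suppose $W$ splits. An interval of $O(W)$ that is in neither child's pool is either a member of $W$ or crosses the new wall. In a right split it therefore contains the points just left of $b$, and in a left split it contains $a$. So there is at most one such interval, and it meets the core. We call it the \emph{victim} of the wall. The left child inherits a prefix of $O(W)$, and the right child a suffix.

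A window with $k(W)\ge2$ eventually splits. If a window with $k(W)\ge1$ splits without a victim, its wall is \emph{idle}. A window is \emph{void} if it has $k=0$ and its parent has $k\ge1$. A void window is \emph{used} if its pool is nonempty. A fresh void window is always used, and an unused void window stays bare forever. Let $n_i$ be the number of idle walls and $n_u$ the number of used void windows.

\begin{lemma}\label{lem:count}
The expected final number of main intervals is at least $\frac12(m+1+n_i+n_u)$.
\end{lemma}
\begin{proof}
Remove all proper descendants of void windows from the tree. Let the remaining tree have $w$ leaves. Of these, $w_1$ have $k=1$ and the rest are void. There are $w-1$ splits, so $m=(w-1-n_i)+w_1$.

A leaf with $k=1$ ends up not bare and holds an interval. The subtree of a used void window contains a final window that is not bare, found by following fresh children. An unused void window holds its anchor with probability $\frac12$. The expected total is at least $\frac12(w+w_1+n_u)$, which is the claimed value.
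\end{proof}

A wall $x$ is \emph{two-sided} if both children created with it have $k\ge1$. Suppose such a wall has victim $o$, and let $o^-$ and $o^+$ be the optimal intervals just before and after $o$. The left side of $x$ is \emph{settled} once $o^-$ has arrived or is no longer contained in the window ending at $x$. The right side is settled under the same condition for $o^+$ and the window starting at $x$.

\begin{definition}[Lucky wall]
A two-sided wall is \emph{lucky} if it has a victim that arrives after the wall is built, at a time when both sides are settled.
\end{definition}

\begin{lemma}\label{lem:spare}
Let $x$ be a lucky wall that is not an end of any used void window. With probability at least $\frac14$, the final solution contains a spare crossing $x$.
\end{lemma}
\begin{proof}
Consider the arrival of the victim $o$. It crosses $x$. It crosses no other wall, because every window contains an interval of the instance and $o$ properly contains none. Let $W$ be the current window ending at $x$.

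\textit{Case 1: $k(W)=0$.} The void window among $W$ and its ancestors ends at $x$, so it is unused and equals $W$. Thus $W$ is bare and never changes. It was created by its left wall, since $x$ is two-sided. If $W$ points right, it is empty and open to $x$ forever.

\textit{Case 2: $k(W)\ge1$.} Right children inherit suffixes, so $o^-\in O(W)$. As the side is settled, $o^-$ is a member, and $W$ is not bare. Suppose $W$ points left. Then it is open to $x$, and its main interval ends at $b\le f(o^-)\le s(o)$. Any spare crossing $x$ starts at or after $b$, and $b$ never increases while $W$ exists.

If $W$ later splits, the victim is $o^-$, so the right child is void. That child must be unused, so the split is a left split, at a point $a<b$. The right child is then empty and open to $x$ forever, and it contains the part of the spare left of $x$.

In both cases, one of the two directions of $W$ ensures that the left side neither obstructs $o$ nor later invalidates a spare at $x$. The right side is symmetric. With probability $\frac14$ both windows have the required direction. Then $o$ is accepted unless a spare already crosses $x$, and in either case the spare is never revoked.
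\end{proof}

\begin{definition}[Successful window]
A window with $k\ge1$ is \emph{successful} if it splits and at least one of the following holds:
\begin{enumerate}
\item[(S1)] its wall is idle;
\item[(S2)] one of its children is a used void window;
\item[(S3)] its wall is lucky;
\item[(S4)] its anchored child splits at an idle wall.
\end{enumerate}
Let $N(W)$ be the number of successful windows in the subtree of $W$, including $W$.
\end{definition}

\begin{corollary}\label{cor:fixed}
For every fixed order, $\E[ALG]\ge\frac12(m+1)+\frac14N(\mathbb R)$.
\end{corollary}
\begin{proof}
Let $n_\ell$ be the number of lucky walls. The wall that creates a void window is not two-sided, so each void window has at most one lucky end. By Lemma \ref{lem:spare}, the expected number of spares is at least $\frac14(n_\ell-n_u)$. Adding Lemma \ref{lem:count} gives
\[
\E[ALG]\ge\tfrac12(m+1)+\tfrac14(2n_i+n_u+n_\ell).
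\]
Finally, $N(\mathbb R)\le2n_i+n_u+n_\ell$ by definition.
\end{proof}

\subsection{Case of a random order}
It remains to show that many windows succeed. The bits play no further role.

The \emph{origin} of an anchored window is the input up to and including the arrival that creates it. The origin of a fresh window is the input before that arrival, together with the fact that the next arrival lies inside the window. Every remaining interval inside a fresh window would create that same window. So in both cases the origin determines the window, its pool and its anchor, if any. Given the origin, \emph{the pool arrives in uniformly random relative order}. We view a fresh window $W$ as starting with no members and with core $W$.

Call an anchored window \emph{short} if its anchor contains no interval of $O(W)$. Let $\delta(W)=1$ if $W$ is short and $\delta(W)=0$ otherwise, and define
\[
\Phi(W)=\max\{0,\;k(W)-2-\delta(W)\}.
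\]
We will show that $\E[N(W)]\ge\frac2{19}\Phi(W)$. From now on, fix $W$ and condition on its origin. Write $k=k(W)$, and let $o_1,\dots,o_k$ be the intervals of $O(W)$ from left to right.

\begin{lemma}\label{lem:anchor}
The following statements and their mirror images hold.
\begin{enumerate}
\item[(a)] Let $W$ be short and created by its right wall, with $k\ge1$. Then $W$ splits no later than the first arrival among $o_1,\dots,o_{k-1}$, and any split of $W$ is strictly to the right of $s(o_k)$.
\item[(b)] Suppose that at some time $L(W)=o_j$, where $j\ge2$. If the next pool interval that does not cross $f(o_j)$ lies to the right of that point, then $W$ is successful.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The anchor reaches the right end of $W$ and does not contain $o_k$. So it starts after $s(o_k)$, and the core is always contained in it.

(b) Intervals crossing $f(o_j)$ become members and leave $L(W)$ unchanged. The next interval then causes a right split with anchor $o_j$. The anchored child ends at $f(o_j)$, and $o_j$ has no proper subset in the instance. So the child's core always starts at $s(o_j)$, and the child cannot undergo a right split. Its pool contains $o_{j-1}$, so it eventually undergoes a left split at $s(o_j)$. A victim of that split would be an optimal interval other than $o_j$ containing $s(o_j)$, which is impossible. Hence (S4) holds.
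\end{proof}

Now suppose that $W$ is not short and $k\ge3$. Let $W_1$ and $W_2$ be its anchored and fresh children, with $k_1=k(W_1)$ and $k_2=k(W_2)$. Define
\[
\Delta=\Phi(W)-\Phi(W_1)-\Phi(W_2),\qquad Z=19\cdot\mathbf 1[W\text{ is successful}]-2\Delta .
\]
Our aim is to show $\E[Z]\ge0$. Put $\Delta_0=\min(k_1,2)+\min(k_2,2)-1$, so that $\Delta_0\le 3$. Since $k\le k_1+k_2+1$,
\begin{equation}\label{eq:delta}
\Delta\le\Delta_0+\mathbf 1[W_1\text{ is short and }k_1\ge3],\qquad \Delta\le\min(4,k-2).
\end{equation}
If the victim is $o_2$ or $o_{k-1}$, then $\Delta_0\le2$ and $\Delta\le3$.

Fix a pool interval $\alpha$ with the smallest end point and a pool interval $\beta$ with the largest starting point. The $k$ intervals $\alpha,o_2,\dots,o_{k-1},\beta$ are disjoint and appear in this order on the line. We call them \emph{marked}. The split of $W$ is \emph{early} if no marked interval is a member when it occurs. The interval that causes an early split may itself be marked.

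\begin{lemma}\label{lem:early}
Condition on the input up to and including an early split of $W$.
\begin{enumerate}
\item[(a)] If there is no victim, or the victim is $o_1$ or $o_k$, then $W$ is successful and $Z\ge11$.
\item[(b)] If the victim is $o_j$ with $1<j<k$, then $W$ is successful with probability at least $\frac13$, and $\E[Z]\ge\frac{19}3-2\Delta_0\ge\frac13$. If the split was caused by $o_{j-1}$ or $o_{j+1}$, then $\E[Z]\ge\frac{19}2-2\Delta_0\ge\frac72$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If there is no victim, (S1) holds. By symmetry, let the victim be $o_1$, so the left child is void. If this child is fresh, it is used. Otherwise the split is a right split at $b=f(L(W))$. Either $L(W)$ is in the pool, or it is the anchor and contains a pool interval. In both cases $f(\alpha)\le b$. As $\alpha$ is not a member, it arrives later inside the left child. So (S2) holds, and $Z\ge19-8$.

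(b) The wall is two-sided. The victim is marked, so it has not arrived. The wall is lucky if $o_j$ arrives after both $o_{j-1}$ and $o_{j+1}$. This has probability at least $\frac13$, and at least $\frac12$ if one of them caused the split. By \eqref{eq:delta}, we are done unless $W_1$ is short and $k_1\ge3$.

In that case, Lemma \ref{lem:anchor}(a) shows that the arrival of \emph{any} interval of $O(W_1)$ settles the side of $W_1$. Fix three such intervals. The wall is lucky if $o_j$ arrives after at least one of them and after its neighbour in $O(W_2)$. This has probability at least $\frac12-\frac{3!}{5!}=\frac9{20}$, and probability $\frac34$ if that neighbour caused the split. Both $19(\frac9{20}-\frac13)$ and $19(\frac34-\frac12)$ exceed $2$, which pays for the extra unit in \eqref{eq:delta}.
\end{proof}

\begin{lemma}\label{lem:step}
If $W$ is not short and $k\ge3$, then $\E[Z]\ge0$.
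\end{lemma}
\begin{proof}
Appendix A treats $k=3$, so let $k\ge4$. Condition on the sequence of pool intervals that precede the first marked one. If they split $W$, Lemma \ref{lem:early} applies. Otherwise let $K$ be the resulting core. The next pool interval is uniform among the marked intervals. Let $z(q)$ be the conditional expectation of $Z$ when it is $q$. We show that $\sum_q z(q)\ge0$, using four facts.

\begin{enumerate}
\item[(i)] If $q$ misses $K$, it causes an early split, so $z(q)\ge\frac13$.

\item[(ii)] We always have $z(\alpha),z(\beta)\ge-2$. Indeed, if $\alpha$ becomes a member, the only possible victim is $o_1$. Then $W$ can fail only in a right split with victim $o_1$, where $k_1=0$ and $\Delta\le1$.

\item[(iii)] If $o_j$ meets $K$, with $1<j<k$, and arrives next, it becomes a member and is the victim. Let $p_j$ be the probability of success in this case. Then $z(o_j)\ge19p_j-2\min(4,k-2)$. For $j\in\{2,k-1\}$, the $4$ may be replaced by $3$.

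\item[(iv)] If $o_j$ and $o_{j+1}$ both meet $K$, with $2\le j\le k-2$, then $p_j+p_{j+1}\ge1$.
\end{enumerate}

To prove (iv), consider the pool intervals that have not yet arrived. Let $y$ of them end at or before $f(o_j)$, and let $x$ of them start at or after $f(o_j)$. If $o_j$ arrives next, it becomes $L(W)$, and Lemma \ref{lem:anchor}(b) gives $p_j\ge\frac{x}{x+y-1}$. If $o_{j+1}$ arrives next, it becomes $R(W)$. At least $y$ remaining intervals then lie to the left of $s(o_{j+1})$, and at most $x-1$ lie to its right. The mirror image of Lemma \ref{lem:anchor}(b) gives $p_{j+1}\ge\frac{y}{x+y-1}$. This proves (iv).

Let $h$ be the number of intervals among $o_2,\dots,o_{k-1}$ that meet $K$. They are consecutive.

\medskip
\textit{Case $h\ge2$.} Summing (iv) over consecutive pairs is not quite enough, since an interval may belong to two pairs. However, the proof of (iv) counts a right split with anchor $o_j$ for the pair $(j,j+1)$, and a left split with anchor $o_j$ for the pair $(j-1,j)$. These events are disjoint, so the $h$ probabilities $p_j$ sum to at least $h-1$. By (iii), the $h$ intervals contribute at least $19(h-1)-8h\ge3$.

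If $\alpha$ meets $K$, then so does $o_2$, and the better bound for $o_2$ in (iii) covers the $-2$ of $\alpha$. The same holds for $\beta$ and $o_{k-1}\neq o_2$. All other terms are positive.

\medskip
\textit{Case $h=1$, where $K$ meets $o_j$ with $3\le j\le k-2$.} Here $k\ge5$, and $K$ misses every other marked or optimal interval. Lemma \ref{lem:early} gives $z(o_{j-1}),z(o_{j+1})\ge\frac72$. Hence
\[
\sum_qz(q)\ge7+\frac{k-3}3-2\min(4,k-2)\ge0 .
\]

\textit{Case $h=1$, where $K$ meets $o_2$.} The case of $o_{k-1}$ is symmetric. Each marked interval to the right of $o_2$ causes an early split whose victim, if any, is $o_1$ or $o_2$. By Lemma \ref{lem:early}, $z(o_3)\ge\frac{11}2$, and each of the other $k-3$ contributes at least $\frac73$. Hence
\[
\sum_qz(q)\ge\frac{11}2+\frac73(k-3)-2-2\min(3,k-2)>0 .
\]

\textit{Case $h=0$.} The core meets at most one of $\alpha$ and $\beta$. If it meets neither, all terms are positive. Otherwise, by symmetry, it meets $\alpha$ and lies to the left of $o_2$. Then $z(o_2)\ge11$ by Lemma \ref{lem:early}(a), which outweighs $z(\alpha)\ge-2$.
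\end{proof}

\begin{lemma}\label{lem:induct}
For every window $W$, conditioned on its origin, $\E[N(W)]\ge\frac2{19}\Phi(W)$.
\end{lemma}
\begin{proof}
We use induction on the number of intervals of the instance contained in $W$. This number is smaller for each child, since its sibling contains an interval. We may assume $\Phi(W)>0$, so $W$ splits. The origin of either child refines the origin of $W$, so the induction hypothesis applies to both children. With $\Delta$ and $Z$ defined as above, it therefore suffices to show $\E[Z]\ge0$.

If $W$ is not short, this is Lemma \ref{lem:step}. Let $W$ be short and, by symmetry, created by its right wall. Then $\Phi(W)=k-3$. By Lemma \ref{lem:anchor}(a), the right child is void, and $o_1,\dots,o_{k-1}$ all go to the left child. In a left split the left child is fresh, so $\Delta\le0$. In a right split $\Delta\le1$, and (S2) holds because the right child is fresh. In both cases $Z\ge0$.
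\end{proof}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:main} uses two random bits and is strictly $1.9$-competitive in the random-order model.
\end{theorem}
\begin{proof}
The root has $\Phi\ge m-2$. By Corollary \ref{cor:fixed} and Lemma \ref{lem:induct},
\[
\E[ALG]\ge\frac{m+1}2+\frac{m-2}{38}=\frac{10}{19}m+\frac{17}{38}.\qedhere
\]
\end{proof}

\section{Randomness Extraction}
Simulating a barely random algorithm with bits taken from the arrival order was proposed in \cite{BK24,BKZ25}. We need two unbiased bits even when intervals repeat, and we get them with the ranking method of Elias \cite{Elias72}. In this section, copies of an interval have the same \emph{value}, and an \emph{arrangement} of a multiset is a sequence of values. We make no claim about running time.

\begin{theorem}\label{thm:additive}
There is a deterministic algorithm with $\E[ALG]\ge\frac{10}{19}(OPT-6)$ in the random-order model.
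\end{theorem}
\begin{proof}
The algorithm begins with rounds in which it rejects everything. A round ends with the arrival of its fifth distinct value. The earlier arrivals of the round form its \emph{block}. The multiset of the block has $A\ge4!$ arrangements, which we rank lexicographically starting from $0$. If the observed rank is below $4\lfloor A/4\rfloor$, we use the rank modulo $4$ as the two bits and run Algorithm \ref{alg:main} on the rest of the input. Otherwise we begin another round.

Rearranging a block does not move the end of its round. So the rank is uniform, given the multiset of the block and everything outside it. A completed round therefore fails with probability at most $3/A\le\frac18$. When a round succeeds, its bits are uniform and independent of the remaining input, whose order is still uniform.

The expected number of rounds begun is at most $\frac87$, and each discards at most five optimal intervals. The remaining input, which may be empty, has expected optimum at least $m-\frac{40}7\ge m-6$. Now apply Theorem \ref{thm:main}.
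\end{proof}

\subsection{Removing the additive constant}
For a strict ratio, we need a surplus that pays for the discarded intervals. We get it by adding one rule to the greedy algorithm: \emph{an interval that ends strictly before all earlier intervals is always accepted}. Call this algorithm $F$, and call its leftmost held interval the \emph{front}.

The front always has the smallest end point seen so far. So an interval accepted by the new rule can conflict only with the front, which is then revoked. If there is no conflict, the old front stays in the solution and starts an ordinary trace.

\begin{lemma}\label{lem:front}
In the random-order model, $F$ holds at least $\frac m2+\frac1{12}$ intervals in expectation.
\end{lemma}
\begin{proof}
Charge an accepted optimal interval to the front or to the ordinary trace that it joins. Charge a rejected one to the front or to a trace that blocks it. If an optimal interval leaves the front by starting a trace, move its own charge to that trace. As in Theorem \ref{thm:greedy}, each ordinary trace has expected charge at most $2$.

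Let $o_1,\dots,o_m$ be the optimal intervals from left to right, and let $q_j$ be the probability that $o_j$ is finally charged to the front. For $j\ge2$, let $a_j$ intervals of the instance end at or before $s(o_j)$, and let $c_j$ end at or before $f(o_j)$. Then $1\le a_j<c_j$, and $c_j\le a_{j+1}$ for $j<m$.

To be charged to the front, $o_j$ must precede all the $a_j$ intervals. If it is first among the $c_j$ intervals and the second is one of the $a_j$, its charge moves to a trace. Thus
\[
q_j\le\frac1{a_j+1}-\frac{a_j}{c_j(c_j-1)}
=\frac{c_j-1-a_j}{c_j}\Big(\frac1{a_j+1}+\frac1{c_j-1}\Big)
\le\frac2{a_j+1}-\frac2{c_j}.
\]
Telescoping gives $\sum_{j\ge i}q_j\le\frac2{a_i+1}$ for $2\le i\le m$. If $a_2\ge2$, then $\sum_{j\ge2}q_j\le\frac23$. If $a_2=1$, then
\[
\sum_{j\ge2}q_j\le\frac12-\frac1{c_2(c_2-1)}+\frac2{c_2+1}\le\frac56 .
\]
The last inequality is immediate for $c_2\ge5$, and for $c_2=2,3,4$ the middle expression equals $\frac23,\frac56,\frac{49}{60}$.

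The front therefore has expected charge at most $\frac{11}6$. There are $ALG-1$ ordinary traces, so $m\le\frac{11}6+2(\E[ALG]-1)$.
\end{proof}

\begin{theorem}\label{thm:strict}
There is a deterministic algorithm that is strictly $1.999$-competitive in the random-order model.
\end{theorem}
\begin{proof}
Run $F$ until a thirteenth distinct value arrives. If the instance has no such value, then $m\le12$ and Lemma \ref{lem:front} suffices.

Otherwise, the multiset of the earlier arrivals has $A\ge12!$ arrangements. Group them by the set of values that $F$ holds after reading them. There are at most $2^{12}$ groups. Suppose the observed arrangement is in a group of size $A'$, and rank that group lexicographically starting from $0$. If the observed rank is below $4\lfloor A'/360\rfloor$, we \emph{switch}: we revoke everything, reject the current interval, and run Algorithm \ref{alg:main} on the rest, with the rank modulo $4$ as its bits. Otherwise we continue with $F$.

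Fix the multiset and the input that follows it. Within a group, $F$ has the same final value on all arrangements, and at least a fraction $\frac{89}{90}$ of them do not switch. The four values of the bits occur equally often among the arrangements that do switch. The probability of switching depends only on the multiset, and is at least
\[
\frac1{90}-\frac{4\cdot2^{12}}{12!}\ge\frac{0.996}{90}.
\]
A switch discards at most $13$ optimal intervals. By Lemma \ref{lem:front} and Theorem \ref{thm:main},
\[
\E[ALG]\ge\frac{89}{90}\Big(\frac m2+\frac1{12}\Big)+\frac{0.996}{90}\cdot\frac{10}{19}(m-13)\ge0.50026\,m>\frac m{1.999}.\qedhere
\]
\end{proof}

\section{Conclusions}
Under random arrivals the greedy algorithm has ratio exactly $2$, and this is not the best possible. The optimal ratio lies between $\frac43$ and $1.9$ for randomized algorithms, and also for deterministic algorithms that are allowed an additive constant. Closing this gap is the main open problem. We have no instance showing that $1.9$ is tight for Algorithm \ref{alg:main}. Our analysis credits a lucky wall for only one of the four pairs of directions around it.

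For deterministic algorithms with no additive constant we prove only $1.999$. It would be interesting to reach $1.9$ there too, perhaps by extracting the direction of each window from the order of its own members.

\appendix
\section{The case $k=3$ of Lemma \ref{lem:step}}
Here $\Delta\le1$. Since $\frac19>\frac2{19}$, it suffices to show that $W$ succeeds with probability at least $\frac19$. The marked intervals are $\alpha,o_2,\beta$. Let $D$ be the set of unmarked pool intervals $I$ with $f(I)\le f(o_2)$ or $s(I)\ge s(o_2)$, and let $r=|D|$. Every other unmarked pool interval crosses both ends of $o_2$.

Consider any history in which no marked interval has arrived, and in which either $W$ has split or its core misses $\alpha$ or $\beta$. We claim that the conditional probability of success is at least
\[
\rho=\frac19+\frac1{3(r+3)} .
\]
Note that $\rho\le\frac29$. Continue the history until just before the first marked arrival.
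\begin{itemize}
\item If $W$ has split, Lemma \ref{lem:early} gives probability at least $\frac13$.
\item If at least two marked intervals miss the core, the same lemma gives at least $\frac23\cdot\frac13=\frac29$.
\item Otherwise, by symmetry, the core misses $\beta$ and meets $\alpha$ and $o_2$. The arrival of $\beta$ contributes at least $\frac13\cdot\frac13$. If $o_2$ arrives, it becomes $R(W)$. By the mirror image of Lemma \ref{lem:anchor}(b), $W$ then succeeds if $\alpha$ precedes $\beta$ and all remaining intervals of $D$. This contributes at least $\frac13\cdot\frac1{r+2}$.
\end{itemize}
This proves the claim. In particular, we are done if the initial core misses $\alpha$ or $\beta$.

Otherwise the initial core contains $o_2$, and the core keeps containing $o_2$ until the first arrival from $D\cup\{\alpha,o_2,\beta\}$. With probability $\frac r{r+3}$, that arrival is in $D$. It then splits $W$ or makes the core miss $\alpha$ or $\beta$, so the claim applies.

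With probability $\frac2{(r+3)(r+2)}$, the first arrival from this set is $o_2$ and the second is $\alpha$ or $\beta$. Then $o_2$ becomes both $L(W)$ and $R(W)$, and $W$ succeeds by Lemma \ref{lem:anchor}(b) or its mirror image. These two events are disjoint, so the probability of success is at least
\[
\frac1{r+3}\Big(\frac r9+\frac r{3(r+3)}+\frac2{r+2}\Big)\ge\frac1{r+3}\Big(\frac r9+\frac13\Big)=\frac19 .
\]

\section{A lower bound of $\frac43$ under random arrivals}
\begin{theorem}\label{thm:lower}
No randomized algorithm with revoking has competitive ratio below $\frac43$ in the random-order model. This holds even if $n$ is known, all intervals have the same length, and an additive constant is allowed.
\end{theorem}
\begin{proof}
Fix a large integer $\ell$ and choose $\theta$ uniformly from $\{1,\dots,\ell^2\}$. The instance consists of the $n=\ell+1$ intervals of length $\ell$ that start at $\theta,\theta+1,\dots,\theta+\ell$. The two extreme intervals form the only disjoint pair. So an algorithm ends with two intervals only if it holds one extreme when the other arrives. By averaging, we may assume that the algorithm is deterministic.

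Let $\pi$ be the sequence of starting points seen before the second extreme arrives, and let $t$ be its length. Every possible pair $(\theta,\pi)$ has probability $(n-t-1)!/(\ell^2\,n!)$. A given $\pi$ is consistent with just two shifts, $\theta=\min\pi$ and $\theta=\max\pi-\ell$, provided both lie in the allowed range. The first requires the algorithm to hold the leftmost interval of $\pi$, and the second requires the rightmost. For $t\ge2$ these intervals are different and conflict, so the algorithm fails for at least one of the two equally likely shifts.

The probability that $t=1$ is $\frac2{n(n-1)}$. The two shifts differ by at most $\ell$, so one is out of range with probability at most $\frac2\ell$. Hence $\E[ALG]\le\frac32+O(1/\ell)$, while $OPT=2$.

To rule out an additive constant, take many independent copies of this distribution, placed far apart. The argument applies to each copy once we fix the other copies, their arrival orders, and the positions they occupy in the input.
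\end{proof}

\end{document}
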